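# Eliminating null variables in concave programming over convex sets: sharp conditions for stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced dimension Frank–Wolfe algorithm minimizes a smooth function plus a concave sparsity penalty over a compact convex set, and it permanently discards each of $m$ non-negative variables as soon as it vanishes. Rinaldi's convergence theorem states that the limit points are stationary if the penalty is steep enough at zero. We show that a further hypothesis is needed, and we quantify the steepness. Let $W$ bound the partial derivatives of the objective away from zero. On any compact convex set, a slope depending only on the set, on $W$ and on $\eta>0$ gives limit points with Frank–Wolfe gap at most $\eta$. If the coordinate faces satisfy a linear error bound with constant $\kappa$, the slope $\kappa^mW$ gives exact stationarity, and this value is optimal in the worst case. We then consider a Lipschitz convex constraint with a tolerance, over a set such as a box, with no constraint qualification. With warm starts and a unit first step, a slope polynomial in the problem constants gives stationary points for all but $2m$ tolerances of an equally spaced grid. With one slack variable, any positive slope gives stationary points for a tolerance enlarged by an explicit amount. No method that keeps null variables at zero can guarantee a smaller enlargement.

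**Keywords:** zero-norm; concave programming; Frank–Wolfe method; variable elimination; error bounds

## 1. Introduction

Many models in machine learning and signal processing ask for a sparse point of a compact convex set $C$, and can be written as

$$\min_{x\in C}\ g(x)+\lambda\|x\|_0, \tag{1}$$

where $g$ is smooth, $\lambda>0$, and $\|x\|_0$ counts the non-zero components of $x$. Sparse principal component analysis and sparse discriminant analysis have this form [13]. So does the representation of a noisy signal $b$ in a dictionary $A$ within a tolerance $\delta$:

$$\min_v\ \|v\|_0\quad\text{subject to}\quad \|Av-b\|_2\le\delta. \tag{2}$$

A standard approach introduces non-negative variables for the absolute values and replaces the zero-norm by a concave function. This gives

$$\min_{x\in\Omega}\ f(x)=g(x)+\sum_{i\in I}h_i(x_i). \tag{3}$$

Here $\Omega\subset R^n$ is non-empty, compact and convex, $I$ is a set of $m\ge1$ indices, and $x_i\ge0$ on $\Omega$ for $i\in I$. The functions $g$ and $h_i$ are continuously differentiable, and each $h_i$ is concave on $[0,\infty)$.

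In [11], Mangasarian applied the Frank–Wolfe (FW) algorithm to such problems over polyhedra. In [14], again for polyhedra, Rinaldi, Schoen and Sciandrone proposed removing each null variable from all later subproblems. In [13], Rinaldi extended this FW – reduced dimension (FW-RD) algorithm to convex constraints and reported large savings in time. Liuzzi and Rinaldi [10] later applied it to sets on which the subproblems can be solved analytically.

The main result of [13], its Proposition 5, states that every limit point of FW-RD is stationary when the slopes $h_i'(0)$ exceed a suitable value. That value comes from a big-M argument at the limit point, which leaves two difficulties. First, the argument needs Slater's condition on the face reached by the algorithm. Without it, the conclusion can fail for every slope (Example 1). Second, the value depends on the derivatives $h_j'$ at the non-zero components of the limit point, and these may be almost as large as $h_j'(0)$.

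More is now known about the FW algorithm without elimination, including rates for non-convex and concave objectives [9,18] and convergence of the iterates under strong concavity and the Kurdyka–Łojasiewicz property [1]. Variable removal with concave penalties has been studied through screening rules for penalized problems [12,15]. The rule of Sun and Bach [15] eventually finds the support, but in the non-convex case it need not be safe at intermediate iterates. Chen, Lu and Pong [6] proved exact penalty results for non-convex versions of (2), assuming a strictly feasible point. To our knowledge, no earlier result gives a uniform threshold for permanent elimination over a general convex set.

We prove the following results, in which $S$ is a lower bound on the slope of $f$ at a null variable and $W$ bounds the derivatives away from zero.

1. On any compact convex set, and for any $\eta>0$, all limit points have FW gap at most $\eta$ once $S$ exceeds a threshold that does not depend on the run. If the coordinate faces satisfy a linear error bound with constant $\kappa$, then $S\ge\kappa^mW$ gives exact stationarity (Proposition 3).
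2. The error bound is necessary if the result is to hold for every choice of eliminable variables in $I$. The value $\kappa^mW$ is optimal in the worst case (Propositions 4 and 5).
3. For problem (2) with the logarithmic penalty, a bad starting point can force $S$ to be exponential in $n$, for every tolerance in an interval. With warm starts on an equally spaced grid and a unit first step, a polynomial slope suffices for all but $2m$ tolerances (Propositions 7 and 8).
4. With one slack variable, any $S>0$ suffices. The limit points are stationary for a tolerance enlarged by at most $\Lambda\Delta/S$, where $\Lambda$ is a Lipschitz constant of the constraint and $\Delta$ bounds the decrease of $f$. This bound is optimal, constant included (Propositions 9 and 10).

The positive results in items 3 and 4 concern constraints as in Assumption 1, which covers (2) with bounded variables. They need no constraint qualification.

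Section 2 fixes the assumptions on the penalties. Section 3 proves a result on linear objectives over convex sets, which Section 4 applies to FW-RD. Sections 5 and 6 treat warm starts and the slack variable, and Section 7 concludes.

## 2. Concave formulations and their slopes

For $Y\subseteq R^n$ and $J\subseteq I$, we write

$$Y_J=\{x\in Y: x_i=0\ \ \forall i\in J\},\qquad x(J)=\sum_{i\in J}x_i,\qquad Z(x)=\{i\in I:x_i=0\}.$$

We call the sets $\Omega_J$ the coordinate faces of $\Omega$, and we denote the unit vectors by $e_i$.

**Definition 1.** Let $S,W,\tau>0$. We say that $f$ has *slope bounds* $(S,W,\tau)$ on $Y$ if, for all $x\in Y$:

(a) $\nabla_i f(x)\ge S$ for $i\in Z(x)$;

(b) $\nabla_j f(x)\ge -W$ for all $j$;

(c) $\nabla_j f(x)\le W$ whenever $j\notin I$ or $x_j\ge\tau$.

Suppose that $\|\nabla g\|_\infty\le L$ and $0\le x_i\le R$ on $Y$ for $i\in I$, where $R\ge\tau$. By concavity, we can take any positive numbers

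$$S\le\min_{i\in I}h_i'(0)-L,\qquad W\ge L+\max_{i\in I}\max_{\tau\le t\le R}|h_i'(t)|.$$

Table 1 lists the four penalties used in [13], which come from [11,14,17]. For fixed $\tau$, each allows $S\to\infty$ with $W$ fixed, by letting $\mu\to\infty$ or $\epsilon\to0$. The last column is used in Section 6.

*Table 1. Concave approximations of the zero-norm.*

| $h(t)$ | $h'(0)$ | Upper bound on $h'(\tau)$ | Upper bound on $(h(R)-h(0))/h'(0)$ |
|---|---|---|---|
| $1-\exp(-\mu t)$ | $\mu$ | $1/\tau$ | $1/\mu$ |
| $\ln(t+\epsilon)$ | $1/\epsilon$ | $1/\tau$ | $\epsilon\ln(1+R/\epsilon)$ |
| $(t+\epsilon)^p,\ 0<p<1$ | $p\epsilon^{p-1}$ | $p\tau^{p-1}$ | $R^p\epsilon^{1-p}/p$ |
| $-(t+\epsilon)^{-p},\ p\ge1$ | $p\epsilon^{-p-1}$ | $p\tau^{-p-1}$ | $\epsilon/p$ |

We call $\tau>0$ *admissible* for $\Omega$ if, for every $x\in\Omega$, the face $\Omega_J$ with $J=\{i\in I:x_i<\tau\}$ is non-empty. Every sufficiently small $\tau$ is admissible. Indeed, if $\Omega_J=\emptyset$, then $\min_{x\in\Omega}\max_{i\in J}x_i>0$ by compactness, and there are finitely many sets $J$.

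## 3. Convex programming: a uniform big-M result

If $\Omega_J\neq\emptyset$, define the convex continuous function

$$d_J(y)=\min_{z\in\Omega_J}\sum_{j\notin J}|y_j-z_j|.$$

For $r\ge0$, let $\kappa(r)$ be the least $s\ge1$ such that

$$d_J(y)\le s\,y(J)+r\qquad\text{for all } y\in\Omega \text{ and all } J\subseteq I \text{ with }\Omega_J\ne\emptyset, \tag{4}$$

and let $\kappa(r)=\infty$ if there is no such $s$. We write $\kappa=\kappa(0)$. The condition $\kappa<\infty$ is a linear error bound for the coordinate faces. The following facts are of a standard kind (see [2]), and we prove them for completeness.

**Proposition 1.** (i) *For every $r>0$, we have $\kappa(r)<\infty$.*

(ii) *Let $\Omega=\{x\in P:q(x)\le\delta\}$, where $q:R^n\to R$ is convex and $P$ is a polytope on which $x_i\ge0$ for $i\in I$. If $\delta$ is none of the at most $2^m$ numbers $\min_{P_J}q$, then $\kappa<\infty$.*

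*Proof.* (i) Otherwise there are a set $J$ and points $y^k\in\Omega$ with $d_J(y^k)>k\,y^k(J)+r$. Since $d_J$ is bounded on $\Omega$, we have $y^k(J)\to0$. A limit point $y$ then lies in $\Omega_J$ and satisfies $d_J(y)\ge r$, which is impossible.

(ii) Suppose that $\Omega_J\neq\emptyset$. Then some $z\in P_J$ has $q(z)=\delta-\gamma$ with $\gamma>0$. By Hoffman's bound [8], there is a constant $H$ such that every $y\in P$ has a point $y'\in P_J$ with $\|y-y'\|_1\le Hy(J)$. Let $L_q$ be a Lipschitz constant of $q$ on $P$ in the $\ell_1$ norm.

For $y\in\Omega$, put $r=L_qHy(J)$ and $\lambda=r/(r+\gamma)$. Then $q(y')\le\delta+r$, so $(1-\lambda)y'+\lambda z\in\Omega_J$. The $\ell_1$ distance of this point from $y$ is at most $H(1+L_q\operatorname{diam}_1(P)/\gamma)\,y(J)$. ■

In particular, $\kappa<\infty$ for the feasible sets of [13] whenever each non-empty coordinate face contains a point that satisfies the nonlinear constraints strictly.

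Given $W>0$ and $\eta\ge0$, define

$$a_0=W,\qquad a_{l+1}=a_l\,\kappa(\eta/a_l),\qquad T(\eta)=a_m. \tag{5}$$

Thus $T(\eta)<\infty$ for $\eta>0$, and $T(0)=\kappa^mW$.

The link between error bounds and exact penalties is classical [4]. It makes a variable vanish when its cost dominates the costs of the remaining variables. In the next result, the costs on $J\setminus Z$ have no upper bound. We deal with them by looking for a gap among the costs, a device reminiscent of the layering of Vavasis and Ye [16].

**Proposition 2.** *Let $Z\subseteq J\subseteq I$ with $\Omega_J\ne\emptyset$. Let $w\in R^n$ satisfy $w_j\ge-W$ for all $j$, and $w_j\le W$ for $j\notin J$.*

(i) *If $T(\eta)<\infty$ and $w_i\ge T(\eta)$ for all $i\in Z$, then*

$$\min_{y\in\Omega_Z}w^Ty\le\min_{y\in\Omega}w^Ty+\eta.$$

(ii) *If $\kappa<\infty$ and $w_i>\kappa^mW$ for all $i\in Z$, then these two problems have the same solutions.*

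*Proof.* We may assume that $Z\neq\emptyset$.

(i) The $m$ open intervals $(a_l,a_{l+1})$, $l=0,\dots,m-1$, are pairwise disjoint, and some may be empty. Only the components $w_j$ with $j\in J\setminus Z$ can lie in them, and there are at most $m-1$ of these. Hence some interval $(a_l,a_{l+1})$ contains no component of $w$. Put

$$K=\{i\in J:w_i\ge a_{l+1}\}.$$

Then $Z\subseteq K\subseteq J$, so $\emptyset\ne\Omega_K\subseteq\Omega_Z$. Moreover, $|w_j|\le a_l$ for all $j\notin K$.

Given $y\in\Omega$, let $z\in\Omega_K$ attain $d_K(y)$. Then

$$w^Tz-w^Ty\le a_l\,d_K(y)-a_{l+1}\,y(K). \tag{6}$$

By (4) with $r=\eta/a_l$, the right-hand side is at most $\eta$.

(ii) Choose $\theta>\kappa$ with $\theta^mW\le\min_{i\in Z}w_i$, and repeat the argument with $a_l=\theta^lW$. The right-hand side of (6) is now at most $a_l(\kappa-\theta)y(K)$, which is negative if $y\notin\Omega_Z$. Thus every minimizer over $\Omega$ lies in $\Omega_Z$, and the assertion follows. ■

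## 4. The FW – reduced dimension algorithm

For $x\in\Omega$, define the FW gap and the reduced gap by

$$G(x)=\max_{y\in\Omega}\nabla f(x)^T(x-y),\qquad G_r(x)=\max_{y\in\Omega_{Z(x)}}\nabla f(x)^T(x-y).$$

We have $0\le G_r\le G$. The function $G$ is continuous, and $x$ is stationary exactly when $G(x)=0$.

### 4.1 *FW-RD algorithm*

The algorithm of [13] is the following.

1. Choose $x^0\in\Omega$ and set $k=0$.
2. Compute a minimizer $y^k$ of $\nabla f(x^k)^Ty$ over $\Omega_{Z(x^k)}$.
3. If $G_r(x^k)=0$, stop.
4. Choose $\alpha^k\in(0,1]$, set $x^{k+1}=x^k+\alpha^k(y^k-x^k)$, increase $k$, and return to Step 2.

The FW algorithm uses $\Omega$ in Step 2. If the algorithm stops, we continue the sequence as a constant one. Note that $Z(x^k)\subseteq Z(x^{k+1})$. We use two conditions on the stepsizes:

(C1) $f(x^{k+1})\le f(x^k)$ for all $k$;

(C2) $G_r(x^k)\to0$.

Both follow from the stepsize hypotheses of [13]. They hold for the Armijo rule [3] and for the rule in Corollary 1 below.

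**Example 1.** Let $\Omega=\{x\in R^2:x_2^2\le x_1\le1\}$, $I=\{1\}$, and

$$f(x)=h(x_1)-\tfrac12\left(x_2-\tfrac12\right)^2,$$

where $h$ is any function in Table 1. Start at the interior point $x^0=(1/2,1/2)$. The gradient there is $(h'(1/2),0)$, so $y^0=0$. Since $f$ is concave, the Armijo rule accepts the unit step. As $\Omega_{\{1\}}=\{0\}$, the algorithm then stops at the origin. However, the feasible point $y=(u^2,-u)$ gives

$$\nabla f(0)^Ty=h'(0)u^2-u/2<0$$

for small $u>0$. The origin is therefore not stationary, whatever the value of $h'(0)$.

### 4.2 *Convergence*

We can now state our main result on the unmodified algorithm.

**Proposition 3.** *Let $\tau$ be admissible for $\Omega$, and let $f$ have slope bounds $(S,W,\tau)$ on $\Omega$. Let $\{x^k\}$ be generated by FW-RD from any $x^0\in\Omega$, with stepsizes satisfying* (C2).

(i) *If $\eta>0$ and $S\ge T(\eta)$, then $G\le G_r+\eta$ on $\Omega$, and every limit point $\bar x$ satisfies $G(\bar x)\le\eta$.*

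(ii) *If $\kappa<\infty$ and $S\ge\kappa^mW$, then $G=G_r$ on $\Omega$, and every limit point is stationary.*

(iii) *If $\kappa<\infty$ and $S>\kappa^mW$, then the subproblems of FW and FW-RD have the same solutions at every $x\in\Omega$.*

*Proof.* Fix $x\in\Omega$, and put $w=\nabla f(x)$, $Z=Z(x)$ and $J=\{i\in I:x_i<\tau\}$. Admissibility gives $\Omega_J\ne\emptyset$, and the slope bounds give the other hypotheses of Proposition 2. Since

$$G(x)-G_r(x)=\min_{y\in\Omega_Z}w^Ty-\min_{y\in\Omega}w^Ty,$$

Proposition 2(i) yields $G(x)\le G_r(x)+\eta$, with $\eta=0$ in case (ii). By (C2) and the continuity of $G$, every limit point satisfies $G(\bar x)\le\eta$. Assertion (iii) follows from Proposition 2(ii). ■

The proof uses only Definition 1, so it also covers non-separable penalties. When $g=0$, the condition in (ii) reads $1+\tau/\epsilon\ge\kappa^m$ for the logarithmic penalty, and $\mu\ge(m\ln\kappa)/\tau$ for the exponential one.

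Since the two gaps are compared at every feasible point, the usual argument for rates [9,18] carries over to FW-RD.

**Corollary 1.** *Suppose that, for some $\Gamma\ge0$,*

$$g(x+\alpha(y-x))\le g(x)+\alpha\nabla g(x)^T(y-x)+\Gamma\alpha^2/2\qquad\forall x,y\in\Omega,\ \alpha\in[0,1].$$

*Take $\alpha^k=\min\{1,G_r(x^k)/\Gamma\}$, with $\alpha^k=1$ if $\Gamma=0$. Let $\Delta\ge f(x^0)-\min_{\Omega_{Z(x^0)}}f$. Then* (C1) *and* (C2) *hold, and*

$$\min_{0\le k<N}G_r(x^k)\le\max\left\{2\Delta/N,\ \sqrt{2\Gamma\Delta/N}\right\}. \tag{7}$$

*The same bound holds for $G-\eta$ in case* (i) *of Proposition 3, and for $G$ in case* (ii).

*Proof.* By concavity of the $h_i$, the inequality assumed for $g$ also holds for $f$. Thus iteration $k$ decreases $f$ by at least $G_r(x^k)/2$ if $G_r(x^k)\ge\Gamma$, and by at least $G_r(x^k)^2/(2\Gamma)$ otherwise. These decreases sum to at most $\Delta$, which gives (C1), (C2) and (7). The last assertion follows from Proposition 3. ■

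For concave $g$ we can take $\Gamma=0$. This gives the unitary stepsize algorithm of [13], which for $g=0$ is reweighted $\ell_1$ minimization [5] with elimination of the null variables.

### 4.3 *Sharpness of the assumptions*

We first show that the quantity $\kappa(\cdot)$ is relevant on every feasible set.

**Proposition 4.** *Let $\tau,W>0$, $\eta\ge0$ and $W\le S<W\kappa(\eta/W)$. There are a non-empty set $J\subseteq I$, a linear $g$ and a concave non-decreasing $h$ with the following property. With $J$ in place of $I$, the function $f(x)=g(x)+\sum_{i\in J}h(x_i)$ has slope bounds $(S,W,\tau)$, and FW-RD, suitably started, stops at a point where $G>\eta$.*

*Proof.* Since $1\le S/W<\kappa(\eta/W)$, there are $y\in\Omega$ and $J$ with $\Omega_J\neq\emptyset$ such that

$$Wd_J(y)>Sy(J)+\eta.$$

In particular, $J\ne\emptyset$. By the minimax theorem, there is a vector $c$, vanishing on $J$, such that $\|c\|_\infty\le1$ and

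$$d_J(y)=\min_{z\in\Omega_J}c^T(z-y).$$

Let $x^0$ attain this minimum. Take $g(x)=Wc^Tx$ and $h'(t)=S\max\{0,1-t/\tau\}$. The slope bounds hold and $G_r(x^0)=0$, whereas

$$G(x^0)\ge\nabla f(x^0)^T(x^0-y)=Wd_J(y)-Sy(J)>\eta.\qquad■$$

Replacing $I$ by a subset keeps $\tau$ admissible and increases neither $\kappa$ nor $m$. Propositions 3 and 4 therefore give a characterization. For fixed $W$ and admissible $\tau$, *a finite slope guarantees stationarity for all objectives, all starting points and all choices of eliminable variables in $I$ if and only if $\kappa<\infty$.*

The power $m$ is also needed.

**Proposition 5.** *Let $m\ge1$, $\bar\kappa>1$ and $1<S<\bar\kappa^m$. There is an instance of* (3) *such that $\Omega\subset R^{m+1}$ is a simplex with $\kappa\le\bar\kappa$, the value $\tau=1$ is admissible, $g$ is linear, $f$ has slope bounds $(S,1,1)$, and FW-RD, suitably started, stops at a non-stationary point.*

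*Proof.* Let $I=\{1,\dots,m\}$. Choose $\theta\in(1,\bar\kappa)$ with $\theta^{m-1}\le S<\theta^m$, and then $s\in(0,1/2]$ with $(\theta+2s)/(1-s)\le\bar\kappa$. Put $w_i=\theta^{m+1-i}$ for $i\le m+1$, and $b_i=s^{m-i}/w_i$ for $i\le m$. Thus $b_m=1/\theta$ and $b_{i-1}=(s/\theta)b_i$. Define

$$v^{m+1}=0,\qquad v^j=v^{j+1}+s^{m-j}\left(\frac{e_j}{w_j}-\frac{e_{j+1}}{w_{j+1}}\right),\quad j=m,\dots,1.$$

Explicitly, for $j\le m$,

$$v^j=\big(0,\dots,0,\ b_j,\ (1-s)b_{j+1},\dots,(1-s)b_m,\ -1\big).$$

Let $\Omega$ be the convex hull of $v^1,\dots,v^{m+1}$. Then $w^Tx=0$ on $\Omega$. Since $0\in\Omega$, every $\tau$ is admissible.

To bound $\kappa$, let $J\ne\emptyset$ have largest element $l$. If $j>l$, then $v^j\in\Omega_J$. If $j\le l$, compare $v^j$ with $v^{l+1}\in\Omega_J$. The two points agree beyond coordinate $l+1$. They differ by $\theta b_l$ in coordinate $l+1$, and by at most $b_i$ in each coordinate $i<l$. As $\sum_{i<l}b_i\le2sb_l$, we obtain

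$$d_J(v^j)\le(\theta+2s)b_l,\qquad v^j(J)\ge(1-s)b_l.$$

Hence $d_J(y)\le\bar\kappa\,y(J)$ at all vertices, and by convexity on all of $\Omega$.

Take $x^0=v^2$, so that $0=x^0_1<x^0_2<\dots<x^0_m<1$. Let $h'$ be the piecewise linear function through $(0,S)$, the points $(x_i^0,w_i)$ for $2\le i\le m$, and $(1,0)$, extended by zero. It is non-increasing, so $h$ is concave. The function $f(x)=x_{m+1}+\sum_{i\le m}h(x_i)$ has slope bounds $(S,1,1)$, and

$$\nabla f(x^0)=w-(\theta^m-S)e_1.$$

Therefore $G_r(x^0)=0$, while $G(x^0)\ge(\theta^m-S)b_1>0$. ■

Multiplying $f$ by $W$ gives the corresponding example for any $W>0$.

## 5. The FW-RD algorithm with warm starts

We now consider feasible sets that depend on a tolerance:

$$\Omega(\delta)=\{x\in X:q(x)\le\delta\}.$$

The following assumption is in force in Sections 5 and 6.

**Assumption 1.** The set $X$ is compact and convex, with $\ell_1$ diameter $D$, and $x_i\ge0$ on $X$ for $i\in I$. The function $q$ is convex and continuous on $X$. There is $\Lambda>0$ such that, for all $x\in X$ and $i\in I$,

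$$x-x_ie_i\in X,\qquad q(x-x_ie_i)\le q(x)+\Lambda x_i.$$

For problem (2) with bounds $|v_i|\le R$, we take $I=\{1,\dots,n\}$ and

$$X=[0,R]^n,\qquad q(x)=\min\{\|Av-b\|_2:\ |v_i|\le x_i\ \ \forall i\}. \tag{8}$$

Then $\Lambda$ can be the largest Euclidean norm of a column of $A$. Any set $\Omega$ in (3) also has such a description, with $X$ a box, $q$ the $\ell_1$ distance to $\Omega$, $\Lambda=1$ and $\delta=0$.

We call the numbers $\min_{X_J}q$, $J\subseteq I$, the *critical tolerances*.

**Proposition 6.** *Let $Z\subseteq J\subseteq I$ and $\gamma,V>0$, and suppose that $z\in X_J$ satisfies $q(z)\le\delta-\gamma$. Let $w_j\ge-V$ for all $j$, and $w_j\le V$ for $j\notin J$. Then, for every $y\in\Omega(\delta)$, there is $\tilde y\in\Omega(\delta)_Z$ such that $\tilde y_j\le y_j$ for $j\in J$ and*

$$w^T\tilde y\le w^Ty-\sum_{i\in Z}\left(w_i-\frac{\Lambda DV}{\gamma}\right)y_i.$$

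*Proof.* For $x\in X$ and $j\in J$, we have $w_j(z_j-x_j)=-w_jx_j\le Vx_j$. For $j\notin J$, we have $|w_j|\le V$. Hence

$$w^T(z-x)\le VD\qquad\forall x\in X. \tag{9}$$

Let $y'$ be obtained from $y$ by setting the components in $Z$ to zero. Put $r=\Lambda y(Z)$, $\lambda=r/(r+\gamma)$ and $\tilde y=(1-\lambda)y'+\lambda z$. Then $\tilde y\in X_Z$, $\tilde y_j\le y_j$ for $j\in J$, and

$$q(\tilde y)\le(1-\lambda)(\delta+r)+\lambda(\delta-\gamma)=\delta.$$

Finally, $w^T\tilde y=w^Ty-\sum_{i\in Z}w_iy_i+\lambda w^T(z-y')$. The result follows from (9) and $\lambda\le r/\gamma$. ■

**Corollary 2.** *Let $\delta$ be at distance at least $\gamma>0$ from every critical tolerance. Let $f$ have slope bounds $(S,W,\tau)$ on $X$, with $\tau=\gamma/(2m\Lambda)$ and $S\ge\Lambda DW/\gamma$. Then $G=G_r$ on $\Omega(\delta)$. Under* (C2), *every limit point of FW-RD is therefore stationary.*

*Proof.* For $x\in\Omega(\delta)$, let $J=\{i\in I:x_i<\tau\}$. Setting these components to zero shows that $\min_{X_J}q\le\delta+\gamma/2$. Hence $\min_{X_J}q\le\delta-\gamma$. Apply Proposition 6 with $w=\nabla f(x)$, $Z=Z(x)$ and $V=W$. ■

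There can be exponentially many critical tolerances, so $\gamma$ can be exponentially small. This affects even well-scaled instances of (2).

**Proposition 7.** *In* (8), *let $n=2\ell$ and $R=2$, let $A$ be the identity, and let $b_{2j-1}=1$ and $b_{2j}=\sqrt{1+2^{-j}}$ for $j=1,\dots,\ell$. Let $f(x)=\sum_ih(x_i)$, where $h$ is concave and*

$$0<h'(0)<2^{n/4-1}h'(2).$$

*For every $\delta\in[\sqrt\ell,\sqrt{\ell+1})$, there is a starting point from which no limit point of FW-RD is stationary.*

*Proof.* Here $q(x)^2=\sum_i\max\{0,b_i-x_i\}^2$. Using the binary expansion of $\delta^2-\ell$, choose a set $Z$ containing one index from each pair $\{2j-1,2j\}$, such that

$$0\le s:=\delta^2-\sum_{i\in Z}b_i^2<2^{-\ell}.$$

Start at the point equal to zero on $Z$ and to $b$ elsewhere. Any limit point $x$ belongs to $\Omega(\delta)_Z$.

Fix $i\in Z$ and $j\notin Z$. Feasibility gives $b_j-x_j\le\sqrt s<1$, so $x_j>0$. For small $u>0$, let $v=2\sqrt s\,u+u^2$ and $y=x-ue_j+ve_i\in X$. Decreasing $x_j$ raises $q^2$ by at most $v$. Increasing $x_i$ lowers it by $2b_iv-v^2\ge v$. Thus $y$ is feasible.

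Stationarity of $x$ would give $h'(x_j)u\le h'(0)v$. Dividing by $u$ and letting $u\to0$, we would obtain

$$h'(2)\le h'(x_j)\le2\sqrt s\,h'(0)\le2^{1-n/4}h'(0),$$

contrary to the hypothesis. ■

For the logarithmic penalty with $\epsilon=10^{-5}$, the value used in [13], this applies to every even $n\ge76$. We now show that the exponential requirement disappears, for most tolerances, when the problems are solved in sequence.

### 5.1 *Warm-started FW-RD algorithm*

1. Choose $\delta_0$, $\rho>0$ and $u^0\in\Omega(\delta_0)$, and set $\delta_j=\delta_0+j\rho$.
2. For $j=1,2,\dots$, run FW-RD on $\Omega(\delta_j)$ from $u^{j-1}$, with $\alpha^0=1$ and stepsizes satisfying (C2). Let $u^j$ be any limit point of this run.

For concave $g$, each run can be the unitary stepsize algorithm of [13], unchanged.

**Proposition 8.** *Let $f$ have slope bounds $(S,W,\tau)$ on $X$, where*

$$\tau=\frac{\rho}{2m\Lambda},\qquad S\ge\beta^2W,\qquad\beta=\max\left\{1,\frac{2\Lambda D}{\rho}\right\}.$$

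*Then $u^j$ is a stationary point of $f$ on $\Omega(\delta_j)$ for all $j\ge1$, with at most $2m$ exceptions.*

*Proof.* The sets $Z(u^j)$ are nested, so they change at most $m$ times. Thus all but at most $2m$ indices $j\ge1$ satisfy

$$Z(u^{j-1})=Z(u^j)=Z(u^{j+1})=:Z. \tag{10}$$

Fix such a $j$, and put $w=\nabla f(u^j)$. The iterates $x^k$ of run $j$ satisfy $Z(x^k)\subseteq Z$. Hence $\nabla f(x^k)^T(x^k-y)\le G_r(x^k)$ for all $y\in\Omega(\delta_j)_Z$. Passing to the limit shows that

$$w^Tu^j\le w^Ty\qquad\forall y\in\Omega(\delta_j)_Z. \tag{11}$$

We use the next run to show that $w_i\le\beta W$ for every $i\notin Z$. Let $J=\{i\in I:u_i^j<\tau\}$. Setting these components of $u^j$ to zero gives a point $z\in X_J$ with

$$q(z)\le\delta_j+\rho/2=\delta_{j+1}-\rho/2.$$

Suppose that $i\notin Z$ and $w_i>\beta W$. Then $i\in J$ by Definition 1(c). The first subproblem of run $j+1$ minimizes $w^Ty$ over $\Omega(\delta_{j+1})_Z$. Let $y$ be any solution, and apply Proposition 6 to the sets $\{i\}\subseteq J$, with $\gamma=\rho/2$ and $V=W$. The resulting point $\tilde y$ still vanishes on $Z$, because $Z\subseteq J$. If $y_i>0$, then $w^T\tilde y<w^Ty$, which is impossible.

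So every solution has $y_i=0$. In particular, $u^j$ is not a solution, and run $j+1$ does not stop at $u^j$. Its first step has unit length and eliminates variable $i$. This contradicts (10), and the bound on $w$ follows.

We now use the previous run. By (10), $u^{j-1}\in X_Z$, and $q(u^{j-1})\le\delta_j-\rho$. Apply Proposition 6 with $J=Z$, $z=u^{j-1}$, $\gamma=\rho$ and $V=\beta W$. For $i\in Z$ we have

$$w_i\ge S\ge\beta^2W\ge\Lambda DV/\rho.$$

Hence $w^Ty$ has the same minimum over $\Omega(\delta_j)$ and over $\Omega(\delta_j)_Z$. By (11), $u^j$ is stationary. ■

For (8) with unit columns, the logarithmic penalty and $\rho\le2nR$, it suffices to take $\epsilon\le\rho^3/(8n^3R^2)$. This choice needs no further information about $A$ or $b$.

The number of exceptions can be $m-2$, however steep the penalty. Let $n=m\ge3$ and $f(x)=\sum_ih(x_i)$, with $h$ from Table 1, and choose $\nu\in(0,1)$ with $h'(\nu)>h'(0)/2$. Take

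$$X=[0,1]^m,\quad q(x)=\sum_{i\ge2}(1-x_i)-2x_1,\quad\delta_j=j+1-\nu,\quad u^0=(0,\nu,1,\dots,1),$$

and solve the subproblems at vertices. Since $h'(\nu)>h'(1)>0$, each of the first $m-2$ runs replaces the entry $\nu$ by $0$ and one entry $1$ by $\nu$, and then stops. None of these points is stationary, because replacing the entry $\nu$ by $0$ and $x_1$ by $\nu/2$ gives a feasible descent direction.

## 6. The FW-RD algorithm with a slack variable

In this section, we remove the threshold. We assume only that condition (a) of Definition 1 holds on $X$ for some $S>0$. When $g=0$, this just means that $h_i'(0)>0$ for all $i\in I$.

Let $t_{\max}=\max\{0,\max_Xq-\delta\}$, and consider

$$\begin{aligned}&\min\ F(x,t)=f(x)+\frac S\Lambda\,t\\&x\in X,\quad q(x)\le\delta+t,\quad0\le t\le t_{\max}.\end{aligned} \tag{12}$$

Penalized slack variables are classical [4,7], and related penalties for sparse problems appear in [6]. There the penalty parameter is taken sufficiently large. Here it is tied to the slope at zero, so that using the slack is never more expensive than reviving a null variable.

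We apply FW-RD to (12) with the same set $I$, so $t$ is never eliminated. Each subproblem has one more variable than before. We start at $(x^0,0)$, with $x^0\in\Omega(\delta)$, and put

$$\Delta=f(x^0)-\min_{X_{Z(x^0)}}f.$$

**Proposition 9.** *Let $\{(x^k,t^k)\}$ be generated in this way, with stepsizes satisfying* (C1) *and* (C2) *for problem* (12).

(i) *For every $k$, we have $0\le t^k\le\Lambda\Delta/S$. The FW gap of $x^k$ for $f$ on $\Omega(\delta+t^k)$ is at most the reduced gap of $(x^k,t^k)$ for* (12).

(ii) *For every limit point $(\bar x,\bar t)$, the point $\bar x$ is stationary for $f$ on $\Omega(\delta+\bar t)$.*

(iii) *Suppose also that $\delta$ is at distance at least $\gamma>0$ from every critical tolerance, that $f$ has slope bounds $(S,W,\tau)$ on $X$ with $\tau=\gamma/(2m\Lambda)$, and that $S>\Lambda\max\{2\Delta,DW\}/\gamma$. Then $\bar t=0$.*

*Proof.* (i) By (C1), $f(x^k)+(S/\Lambda)t^k\le f(x^0)$. Since $x^k\in X_{Z(x^0)}$, the bound on $t^k$ follows.

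Let $(x,t)$ and $(y,s)$ be feasible for (12), and put $Z=Z(x)$. Obtain $y'$ by setting the components of $y$ in $Z$ to zero, and let $s'=\min\{t_{\max},s+\Lambda y(Z)\}$. By Assumption 1, $(y',s')$ is feasible, and

$$\nabla f(x)^T(y'-y)+\frac S\Lambda(s'-s)\le-Sy(Z)+Sy(Z)=0.$$

Thus the full and reduced gaps of (12) coincide at every feasible point. Restricting the maximum in the full gap to points with $s=t$ gives the gap of $x$ on $\Omega(\delta+t)$. This proves (i).

(ii) By (C2), the equality of the two gaps and continuity, the full gap of (12) vanishes at $(\bar x,\bar t)$. The same restriction gives the assertion.

(iii) By (i), $\bar t<\gamma/2$. Let $J=\{i\in I:\bar x_i<\tau\}$. Setting these components to zero gives

$$\min_{X_J}q\le\delta+\bar t+\gamma/2<\delta+\gamma.$$

Hence some $z\in X_J$ has $q(z)\le\delta-\gamma$. If $\bar t>0$, convexity shows that $(z-\bar x,-\gamma)$ is a feasible direction for (12) at $(\bar x,\bar t)$. By (9), the derivative of $F$ in this direction is at most $WD-S\gamma/\Lambda<0$. This contradicts the vanishing of the full gap. ■

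If the inequality for $g$ in Corollary 1 holds on $X$, that corollary applies to (12). With its stepsizes, (7) then bounds the least of the first $N$ gaps in (i).

Suppose now that $g=0$, $X=[0,R]^n$, and all variables carry the same penalty from Table 1. Then $\bar t$ is at most $\Lambda\|x^0\|_0$ times the entry in the last column. For the logarithmic penalty,

$$\bar t\le\Lambda\,\|x^0\|_0\ \epsilon\ln(1+R/\epsilon).$$

Consider the instance and starting point of Proposition 7, with $n=100$ and $\epsilon=10^{-5}$. Without the slack variable, no limit point is stationary. With it, every limit point is stationary for a tolerance enlarged by less than $0.1\%$.

Finally, the enlargement $\Lambda\Delta/S$ is optimal for each of these penalties, among all methods that preserve the zeros of the starting point.

**Proposition 10.** *Let $n=m\ge2$, $X=[0,R]^n$ and $f(x)=\sum_ih(x_i)$, where $h$ is concave and $h'(R)>0$. Let $S=h'(0)$ and $c\in(0,1)$. There are a function $q$ satisfying Assumption 1 with $\Lambda=1$, and a point $x^0\in\Omega(0)$, with the following property. For $0\le t<c\Delta/S$, no stationary point of $f$ on $\Omega(t)$ vanishes on $Z(x^0)$.*

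*Proof.* Take $x^0=(0,R,\dots,R)$ and

$$q(x)=\frac cS\sum_{j=2}^n\big(h(R)-h(x_j)\big)-x_1.$$

This function is convex, and $q(x^0)=0$. Since $h(x_j)-h(0)\le Sx_j$, Assumption 1 holds with $\Lambda=1$. Moreover, $\Delta=(n-1)(h(R)-h(0))$, so $q(0)=c\Delta/S$.

Let $t<c\Delta/S$, and let $x\in\Omega(t)$ have $x_1=0$. Then $x\ne0$, so $x_j>0$ for some $j\ge2$. For small $u>0$, put

$$y=x-ue_j+\frac cS\big(h(x_j)-h(x_j-u)\big)e_1.$$

Then $y\in X$ and $q(y)=q(x)$, while

$$\nabla f(x)^T(y-x)=-(1-c)h'(x_j)u+o(u)<0.$$

Thus $x$ is not stationary. ■

## 7. Conclusions and future work

We have given three guarantees for the permanent elimination of null variables, each with its own cost.

- Proposition 3 leaves both the problem and the algorithm unchanged. Exact stationarity requires an error bound, and the constants $\kappa$ and $\tau$ may be hard to estimate.
- Proposition 8 needs no error bound and has a polynomial threshold, but it allows up to $2m$ exceptional tolerances.
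- Proposition 9 needs only a positive slope, but it may enlarge the tolerance, by an amount that is optimal in the worst case.

These results concern the stationarity of limit points for the concave model. They do not assert convergence of the whole sequence or global optimality for (1).

Two questions remain open: whether the factor $\beta^2$ in Proposition 8 can be reduced, and whether a polynomial slope suffices for (2) with random data when the algorithm starts from the $\ell_1$ solution. A computational comparison of the three schemes is also left for future work.
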